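\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{res}[theo]{Result}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the asymptotic normality of the likelihood moment estimators for a heavy-tailed linear process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martig and H\"usler showed that the likelihood moment estimators of the Generalized Pareto parameters are jointly asymptotically normal when the data come from a linear process with regularly varying innovations. We give a short proof of their theorem. One variance bound replaces the number of exceedances of a high level by a sum of independent variables, to which Lyapunov's theorem applies. No blocks, functional limit theorem or prior consistency result are needed, and the strong mixing and block length assumptions of the original theorem can be dropped.
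\end{abstract}

\section{Estimating the Generalized Pareto parameters from a heavy-tailed linear process}

Let $(Z_t)_{t\in\mathbb Z}$ be iid and put
\begin{equation}
X_t=\sum_{j=0}^\infty c_jZ_{t-j}. \tag{A.1}
\end{equation}
Write $\bar G(y)=\Prob(|Z_0|>y)$ and $\bar F(y)=\Prob(|X_0|>y)$. For some $\gamma>0$, with $\alpha=1/\gamma$, suppose that
\begin{equation}
\bar G \text{ is regularly varying of index } -\alpha,\qquad \lim_{y\to\infty}\Prob(Z_0>y)/\bar G(y)=\pi_1\in[0,1]. \tag{A.2}
\end{equation}
The real coefficients $c_j$ are not all zero and, for some $K,\eta>0$,
\begin{equation}
|c_j|\le Ke^{-\eta j},\qquad j\ge0. \tag{A.3}
\end{equation}
Under these conditions the series converges absolutely almost surely, and the classical tail equivalence
\begin{equation}\label{tail}
\lim_{y\to\infty}\bar F(y)/\bar G(y)=\|c\|:=\sum_{j=0}^\infty|c_j|^\alpha
\end{equation}
holds; see \cite{DR} or \cite[Lemma 5.2]{DM}. The excesses of $|X_t|$ over a high level are therefore approximately Generalized Pareto with shape $\gamma$ \cite{Pickands}. Let $b(t)=\inf\{y:\bar F(y)\le1/t\}$, and let $\sigma(t)>0$ denote the Generalized Pareto scale at the level $b(t)$.

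Let $k=k(n)\to\infty$ with $k/n\to0$. The order statistics of $|X_1|,\dots,|X_n|$ are $|X|_{n,1}\le\dots\le|X|_{n,n}$, and the excesses are $Y_i=|X|_{n,n-i}-|X|_{n,n-k}$, $0\le i<k$. Fix $r<0$. Zhang's likelihood moment estimators \cite{Zhang} are the solution $(x,\varsigma)=(\hat\gamma_{LME},\hat\sigma_{LME})$ of
\begin{equation}\label{LME}
\frac1k\sum_{i=0}^{k-1}\log\Big(1+\frac{xY_i}{\varsigma}\Big)=x,\qquad
\frac1k\sum_{i=0}^{k-1}\Big(1+\frac{xY_i}{\varsigma}\Big)^{r/x}=\frac1{1-r},
\end{equation}
where $x\neq0$, $\varsigma>0$ and $\varsigma+xY_0>0$. Martig and H\"usler proved their consistency in \cite{MH1}. The main theorem of their second paper \cite{MH2} says that, under further assumptions,
\begin{equation}\label{main}
\sqrt k\begin{pmatrix}\hat\gamma_{LME}-\gamma\\ \hat\sigma_{LME}/\sigma(n/k)-1\end{pmatrix}\overset{D}{\to}N(\mathbf 0,L\Sigma L^T),
\end{equation}
with the matrices given in \eqref{matrices} below.

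The proof in \cite{MH2}, the only one we know of, combines the consistency theorem with the theory of strongly mixing tail array sums \cite{RLH1,RLH2} and the block variance calculations of \cite{RS}. One could instead try Drees's theory of the tail quantile process \cite{Drees}, but it requires $\beta$-mixing and a condition that is hard to check for general linear processes; see \cite[Section 4]{MH1}. We use none of these results. Lemma \ref{reduction} shows that counting the large values of $|X_t|$ is nearly the same as counting the large terms $|c_jZ_t|$, and the latter count is an iid sum. Apart from basic probability and calculus, we rely only on \eqref{tail} and two textbook inequalities for regular variation, stated in Section 2.

Several of the ideas have precedents. That one large innovation produces a cluster $(c_jZ_t)_j$ is the basis of the point process limits of Davis and Resnick \cite{DR}. Martingale projections are a standard tool for functionals of linear processes \cite{HH,Wu}, and Surgailis \cite{Surgailis} approximates such functionals by sums of functions of single innovations. The closest work in method is that of Scheffel, Oesting and Stupfler \cite{SOS}. They treat exceedances under long memory with smooth innovations, where the leading term is a multiple of $\sum X_t$. For the Hill estimator, J.\,B.~Hill \cite{Hill} replaces mixing by near epoch dependence. We handle the random threshold by Ghosh's argument for sample quantiles \cite{Ghosh} (compare \cite{Hsing,SOS}), and we write the statistics as integrals of the tail empirical function, as is customary for the Hill estimator \cite{RS}. The construction of the root is the usual inverse function argument \cite{Foutz}. Its uniqueness is due to Zhang \cite[Theorem 2.1]{Zhang}; we include a direct proof.

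\section{The limit law of $(\hat\gamma_{LME},\hat\sigma_{LME})^T$}

We keep two of the further assumptions of \cite{MH2}, with their original labels. The first is the von Mises condition:
\begin{equation}
\bar F \text{ is differentiable near infinity and } \lim_{y\to\infty}-y\bar F'(y)/\bar F(y)=\alpha. \tag{A.8}
\end{equation}
The second asks for $\rho,\rho'\le0$ and functions $A,A^*$, tending to zero and eventually of constant sign, such that for all $x>0$
\begin{equation}
\begin{gathered}
\lim_{t\to\infty}\frac1{A(t)}\Big(\frac{b(tx)-b(t)}{\sigma(t)}-\frac{x^\gamma-1}{\gamma}\Big)=\frac1\rho\Big(\frac{x^{\gamma+\rho}-1}{\gamma+\rho}-\frac{x^\gamma-1}\gamma\Big),\\
\lim_{t\to\infty}\frac1{A^*(t)}\Big(\frac{\bar F(tx)}{\bar F(t)}-x^{-\alpha}\Big)=x^{-\alpha}\,\frac{x^{\rho'}-1}{\rho'},\\
\sqrt k\,A(n/k)\to0,\qquad \sqrt k\,A^*(b(n/k))\to0 .
\end{gathered}\tag{A.9}
\end{equation}
Quotients with a vanishing denominator are read as limits.

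Throughout, $C$ is a constant that may change from line to line, $\|\cdot\|_2$ is the $L^2$ norm, $\xi$ is a standard exponential variable, and $n$ is large. Put $u=b(n/k)$. Since $\bar F$ is eventually continuous, $\bar F(u)=k/n$.

We use the following forms of Potter's and Drees's inequalities \cite[Proposition B.1.9 and Theorem B.2.18]{dHF}. For any fixed $x_0>0$, both hold for all large $t$ and all $x\ge x_0$.
\begin{itemize}
\item[(P)] If $0<\delta<\alpha$, then $\bar G(tx)\le Cx^{-\delta}\bar G(t)$.
\item[(D)] Let $H$ be measurable, let $a$ be positive, and suppose that $(H(tx)-H(t))/a(t)\to(x^{\rho'}-1)/\rho'$ for all $x>0$, where $\rho'\le0$. If $\delta>0$, then $|H(tx)-H(t)|\le Ca(t)x^\delta$.
\end{itemize}
Assumption (A.9) enters only through the first lemma.

\begin{lem}\label{bias}
Uniformly in $s\ge-1$,
\begin{equation}\label{bias1}
\frac nk\bar F(ue^{\gamma s})=e^{-s}+o(k^{-1/2})\,e^{-s/2}.
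\end{equation}
Moreover, $\gamma u/\sigma(n/k)=1+o(k^{-1/2})$.
\end{lem}

\begin{proof}
For \eqref{bias1}, apply (D) to $H(t)=\pm t^\alpha\bar F(t)$ and $a(t)=t^\alpha\bar F(t)|A^*(t)|$, with $\delta=\alpha/2$, $t=u$ and $x=e^{\gamma s}$. Next define $s_n\ge0$ by $b(en/k)=ue^{\gamma s_n}$. At $s=s_n$ the left side of \eqref{bias1} is $e^{-1}$, so $s_n=1+o(k^{-1/2})$. The first line of (A.9) at $x=e$ gives $u(e^{\gamma s_n}-1)/\sigma(n/k)=(e^\gamma-1)/\gamma+o(k^{-1/2})$, and the second claim follows.
\end{proof}

We now describe the limiting covariance. Put $a_j=|c_j|^\alpha/\|c\|$, so that $\sum a_j=1$. Sums involving the $a_j$ run over indices with $a_j>0$. With $d_{ij}=|\log(a_i/a_j)|$, let
\[
\varphi_1=\sum_{i<j}(a_i\wedge a_j),\qquad
\varphi_2=\sum_{i<j}(a_i\wedge a_j)e^{rd_{ij}},\qquad
\varphi_3=\gamma\sum_{i<j}(a_i\wedge a_j)d_{ij}.
\]
These sums are finite by (A.3), because
\begin{equation}\label{summable}
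(a_i\wedge a_j)(1+d_{ij})\le2\sqrt{a_ia_j}.
\end{equation}
With the abbreviations $q=1+\gamma-r$ and $g=\gamma(1+\gamma)$, the matrices of \cite{MH2} are
\begin{equation}\label{matrices}
L=\begin{pmatrix}-\dfrac{(1-r)(1+\gamma)}{\gamma r}&\dfrac{(1-r)^2q}{r^2}\\[3mm]\dfrac{1+\gamma}{\gamma r}&-\dfrac{(1-r)^2q}{r^2}\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\kappa_1&-\kappa_3\\-\kappa_3&\kappa_2\end{pmatrix},
\end{equation}
where
\begin{align*}
\kappa_1&=\frac{\gamma^2(1+2g)(1+2\varphi_1)+2\gamma^2(1+\gamma)\varphi_3}{(1+\gamma)^2},\\
\kappa_2&=\frac{-2rg\big(-r+(1-2r)\varphi_1-\varphi_2\big)+r^2(1-r)(1+2\varphi_2)}{(1-r)(1-2r)q^2},\\
\kappa_3&=-\gamma\,\frac{r\big((2-r)(g+1)-1\big)+\big(2r(2-r)(g+1)-g-3r+r^2\big)\varphi_1}{(1-r)^2(1+\gamma)q}\\
&\qquad-\frac{\gamma(\gamma+r)\varphi_2}{(1-r)^2(1+\gamma)}-\frac{\gamma r\varphi_3}{(1-r)q}.
\end{align*}

Call a function $f$ \emph{admissible} if it vanishes on $[-\infty,0]$ and has a bounded continuous derivative on $(0,\infty)$. A jump at $0$ is allowed. The sum of $f$ over a cluster is
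\[
f^\sharp(x)=\sum_jf(x+\log a_j).
\]
This function vanishes for $x\le0$ and is continuous off a countable set. For $x>0$ at most $C(1+x)$ terms are nonzero, by (A.3), so $|f^\sharp(x)|\le C(1+x)^2$. The two admissible functions we need are given for $s>0$ by
\[
f_1(s)=\gamma s-\frac{\gamma}{1+\gamma},\qquad f_2(s)=B-e^{rs},\qquad\text{where } B=\frac{1+\gamma}q.
\]

\begin{res}\label{cov}
$\E f_1^\sharp(\xi)^2=\kappa_1$, $\E f_2^\sharp(\xi)^2=\kappa_2$ and $\E f_1^\sharp(\xi)f_2^\sharp(\xi)=\kappa_3$.
\end{res}

\begin{proof}
For admissible $f,h$, expand $\int f^\sharp(x)h^\sharp(x)e^{-x}dx$ as a double series and substitute $s=x+\log(a_i\wedge a_j)$ in the term $(i,j)$. The series converges absolutely by \eqref{summable}, and
\[
\E f^\sharp(\xi)h^\sharp(\xi)=\E f(\xi)h(\xi)+\sum_{i<j}(a_i\wedge a_j)\E\big[f(\xi)h(\xi+d_{ij})+f(\xi+d_{ij})h(\xi)\big].
\]
For $s>0$ and $d\ge0$ we have $f_1(s+d)=f_1(s)+\gamma d$ and $f_2(s+d)=e^{rd}f_2(s)+B(1-e^{rd})$. In terms of $m_i=\E f_i(\xi)$ and $m_{ij}=\E f_i(\xi)f_j(\xi)$, the three expectations are therefore
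\begin{gather*}
(1+2\varphi_1)m_{11}+2m_1\varphi_3,\qquad (1+2\varphi_2)m_{22}+2Bm_2(\varphi_1-\varphi_2),\\
(1+\varphi_1+\varphi_2)m_{12}+Bm_1(\varphi_1-\varphi_2)+m_2\varphi_3 .
\end{gather*}
From $\E\xi^pe^{\lambda\xi}=p!/(1-\lambda)^{p+1}$ we get
\begin{gather*}
m_1=\frac{\gamma^2}{1+\gamma},\qquad m_2=\frac{-\gamma r}{(1-r)q},\qquad m_{11}=\frac{\gamma^2(1+2g)}{(1+\gamma)^2},\\
m_{22}=\frac{r^2(1-r+2g)}{(1-r)(1-2r)q^2},\qquad m_{12}=\frac{-\gamma r\big((2-r)g+1-r\big)}{(1-r)^2(1+\gamma)q}.
\end{gather*}
Inserting these values gives $\kappa_1,\kappa_2,\kappa_3$. For the coefficient of $\varphi_2$ in $\kappa_3$, use $g+r(1-r)=(\gamma+r)q$.
\end{proof}

All the serial dependence is dealt with in the next lemma. It compares
\[
N_n(y)=\sum_{t=1}^n\one\{|X_t|>y\}\qquad\text{and}\qquad M_n(y)=\sum_{t=1}^n\sum_{j=0}^\infty\one\{|c_jZ_t|>y\}.
\]
The second count is a sum of $n$ iid variables.

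\begin{lem}\label{reduction}
Let $\beta=(\alpha\wedge1)/2$. There are $C$ and $y_0$ such that, for all $n$ and all $y\ge y_0$,
\[
\Var\big(N_n(y)-M_n(y)\big)\le C\bar F(y)\big(1+ny^{-\beta/2}\big).
\]
\end{lem}

\begin{proof}
Let $h(x)=\one\{|x|>y\}$. Fix $t$ and $j$, split $X_t$ into the independent parts $V=c_jZ_{t-j}$ and $U=X_t-V$, and put
\[
\Delta_{t,j}=h(U+V)-h(U)-h(V).
\]
Uniformly in $j$,
\[
\E|U|^\beta\le C,\quad \E|V|^\beta\le C|c_j|^\beta,\quad
\Prob(|U|>\tfrac y2)\le C\bar F(y),\quad \Prob(|V|>\tfrac y2)\le C|c_j|^\beta\bar F(y).
\]
The moment bounds hold because $\beta<\alpha\wedge1$. The third bound follows by applying \eqref{tail} also to $\sum_i|c_i||Z_{t-i}|\ge|U|$, and the fourth follows from (P) and \eqref{tail}.

Let $0<\varepsilon\le1/2$ and suppose that $\Delta_{t,j}\ne0$. Then the larger of $|U|,|V|$ exceeds $y/2$. If the smaller is at most $\varepsilon y$, then $y$ lies between the larger one and $|X_t|$, so $\big||X_t|-y\big|\le\varepsilon y$. By (A.8) and the mean value theorem, this last event has probability at most $C\varepsilon\bar F(y/2)\le C\varepsilon\bar F(y)$. Independence and Markov's inequality now give
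\begin{align*}
\Prob(\Delta_{t,j}\ne0)&\le C\varepsilon\bar F(y)+\Prob(|U|>\tfrac y2)\Prob(|V|>\varepsilon y)+\Prob(|V|>\tfrac y2)\Prob(|U|>\varepsilon y)\\
&\le C\bar F(y)\Big(\varepsilon+\Big(\frac{|c_j|}{\varepsilon y}\Big)^\beta\Big).
\end{align*}
Take $\varepsilon=(|c_j|/y)^{1/2}$, which is at most $1/2$ for $y\ge4K$. (If $c_j=0$, then $\Delta_{t,j}=0$.) As $|\Delta_{t,j}|\le2$,
\begin{equation}\label{delta}
\|\Delta_{t,j}\|_2\le C\bar F(y)^{1/2}(|c_j|/y)^{\beta/4}.
\end{equation}

Now let $R_t=h(X_t)-\sum_ih(c_iZ_{t-i})$. The series converges in $L^2$ by the fourth bound above. Let $\mathcal F_s=\sigma(Z_i:i\le s)$ and $\Pi_s=\E(\,\cdot\mid\mathcal F_s)-\E(\,\cdot\mid\mathcal F_{s-1})$. The $\Pi_s$ are mutually orthogonal projections, and $R_t-\E R_t=\sum_{j\ge0}\Pi_{t-j}R_t$ in $L^2$ because $\bigcap_s\mathcal F_s$ is trivial. The key observation is that
\[
R_t-\Delta_{t,j}=h(U)-\sum_{i\ne j}h(c_iZ_{t-i})
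\]
does not involve $Z_{t-j}$. Hence $\Pi_{t-j}R_t=\Pi_{t-j}\Delta_{t,j}$. By orthogonality in $t$, \eqref{delta} and (A.3),
\[
\Big\|\sum_{t=1}^n(R_t-\E R_t)\Big\|_2\le\sum_j\Big\|\sum_{t=1}^n\Pi_{t-j}\Delta_{t,j}\Big\|_2\le\sqrt n\sum_j\|\Delta_{0,j}\|_2\le C\big(n\bar F(y)\big)^{1/2}y^{-\beta/4}.
\]
Finally,
\[
N_n(y)-M_n(y)-\sum_{t=1}^nR_t=\sum_j\sum_{t=1}^n\big[h(c_jZ_{t-j})-h(c_jZ_t)\big].
\]
The inner sum has mean zero and, after cancellation, at most $2j$ independent terms. The right side thus has $L^2$ norm at most $C\sum_j(j|c_j|^\beta\bar F(y))^{1/2}\le C\bar F(y)^{1/2}$.
\end{proof}

For $s\in\mathbb R$ and admissible $f$, define
\begin{gather*}
T_n(s)=\frac1kN_n(ue^{\gamma s}),\qquad W_n(s)=\sqrt k\,\big(T_n(s)-e^{-s}\big),\\
\langle W_n,f\rangle=f(0+)W_n(0)+\int_0^\infty W_n(s)f'(s)\,ds.
\end{gather*}

\begin{lem}\label{clt}
\textup{(a)} $\|W_n(s)\|_2\le Ce^{-s/4}$ for all $s\ge-1$.

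\textup{(b)} $W_n(s_n)-W_n(0)=o_P(1)$ for every nonrandom sequence $s_n\to0$.

\textup{(c)} $\langle W_n,f\rangle\overset{D}{\to}N\big(0,\E f^\sharp(\xi)^2\big)$ for every admissible $f$.
\end{lem}

\begin{proof}
Let $W_n^*(s)=k^{-1/2}\big(M_n(ue^{\gamma s})-\E M_n(ue^{\gamma s})\big)$. Lemma \ref{reduction} and \eqref{bias1} give
\[
\|W_n(s)-W_n^*(s)\|_2=o(1)\,e^{-s/4}\qquad\text{uniformly in } s\ge-1.
\]
The bound is integrable, so it suffices to prove all three claims for $W_n^*$.

Put $\zeta_t=\alpha\log(|Z_t|/u)+\log\|c\|$. Then $|c_jZ_t|>ue^{\gamma s}$ if and only if $\zeta_t+\log a_j>s$. By regular variation, \eqref{tail} and (P), the function $p_n(x)=\frac nk\Prob(\zeta_0>x)$ satisfies
\begin{equation}\label{pn}
p_n(x)\to e^{-x}\ \text{ locally uniformly},\qquad p_n(x)\le Ce^{-x/2}\ \text{ for } x\ge-1.
\end{equation}
By the triangle inequality in $j$ and independence in $t$,
\begin{gather*}
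\|W_n^*(s)\|_2\le\sum_jp_n(s-\log a_j)^{1/2}\le Ce^{-s/4}\sum_ja_j^{1/4},\\
\|W_n^*(s_n)-W_n^*(0)\|_2\le\sum_j\big|p_n(s_n-\log a_j)-p_n(-\log a_j)\big|^{1/2}.
\end{gather*}
The first line proves (a). The second proves (b) by dominated convergence.

Since $f(x)=f(0+)\one\{x>0\}+\int_0^\infty\one\{x>s\}f'(s)\,ds$, we have
\[
\langle W_n^*,f\rangle=\frac1{\sqrt k}\sum_{t=1}^n\big(f^\sharp(\zeta_t)-\E f^\sharp(\zeta_t)\big).
\]
By \eqref{pn}, the law of $\zeta_0$ given $\zeta_0>0$ converges to that of $\xi$, with a uniform exponential tail bound. As $f^\sharp$ is almost everywhere continuous and of polynomial growth, $\frac nk\E f^\sharp(\zeta_0)^m\to\E f^\sharp(\xi)^m$ for every integer $m\ge1$. The variance of $\langle W_n^*,f\rangle$ therefore tends to $\E f^\sharp(\xi)^2$, and the fourth moments of its $n$ independent terms add up to $O(1/k)$. Lyapunov's theorem gives (c).
\end{proof}

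We pass to the random threshold. Put
\[
\tau=\alpha\log\frac{|X|_{n,n-k}}u,\qquad \xi_i=\alpha\log\frac{|X|_{n,n-i}}{|X|_{n,n-k}},\quad0\le i<k.
\]
Part (a) below shows in particular that $|X|_{n,n-k}>0$ with probability tending to one.

\begin{lem}\label{threshold}
\textup{(a)} $\sqrt k\,\tau=W_n(0)+o_P(1)$.

\textup{(b)} $k^{-1}\sum_ih(\xi_i)\overset{P}{\to}\E h(\xi)$ for every bounded continuous $h$ on $[0,\infty)$.

\textup{(c)} For every $\lambda\le0$,
\[
\sqrt k\Big(\frac1k\sum_{i=0}^{k-1}\int_0^{\xi_i}e^{\lambda s}ds-\frac1{1-\lambda}\Big)=\int_0^\infty W_n(s)e^{\lambda s}ds-\frac{W_n(0)}{1-\lambda}+o_P(1).
\]
\end{lem}

\begin{proof}
Whether or not there are ties, $\tau\le s$ is equivalent to $T_n(s)\le1$. So for fixed $z$, by Lemma \ref{clt}(b),
\[
\{\sqrt k\,\tau\le z\}=\big\{W_n(z/\sqrt k)\le\sqrt k(1-e^{-z/\sqrt k})\big\}=\{W_n(0)\le z+o_P(1)\}.
\]
Apply this to the finitely many multiples $z$ of $\varepsilon$ in $[-M,M]$. With probability tending to one, $|W_n(0)|\le M-2\varepsilon$ then implies $|\sqrt k\,\tau-W_n(0)|\le2\varepsilon$. Since $W_n(0)=O_P(1)$, (a) follows.

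For $s\ge0$, the proportion of the $\xi_i$ exceeding $s$ is $T_n(\tau+s)$. It tends to $e^{-s}$ in probability, by Lemma \ref{clt}(a), the monotonicity of $T_n$ and $\tau=o_P(1)$. This proves (b).

For the same reason, the average in (c) equals
\[
\int_0^\infty T_n(\tau+s)e^{\lambda s}ds=\frac{e^{-\tau}}{1-\lambda}+\frac{e^{-\lambda\tau}}{\sqrt k}\int_\tau^\infty W_n(s)e^{\lambda s}ds.
\]
By (a), $\sqrt k(e^{-\tau}-1)=-W_n(0)+o_P(1)$. By Lemma \ref{clt}(a), $\E\int_{-1}^\infty|W_n|\le C$ and $\E\int_{-\delta}^\delta|W_n|\le C\delta$ for $0<\delta\le1$. Replacing $\tau$ by $0$ in the last term therefore changes it by $o_P(k^{-1/2})$.
\end{proof}

The last lemma is deterministic.

\begin{lem}\label{unique}
If the $Y_i$ take at least two distinct positive values, then \eqref{LME} has at most one solution.
\end{lem}

\begin{proof}
Suppose that $(x_1,\varsigma_1)\ne(x_2,\varsigma_2)$ are solutions. On $[0,Y_0]$ define the strictly increasing functions $w_l(y)=\int_0^y(\varsigma_l+x_lz)^{-1}dz$, $l=1,2$, and put
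\[
d=w_1-w_2,\qquad m=\int_0^1e^{r(tw_1+(1-t)w_2)}dt.
\]
Then $m$ is strictly decreasing and $e^{rw_1}-e^{rw_2}=r\,d\,m$. The equations say that $w_l(Y_i)$ has average $1$ and $e^{rw_l(Y_i)}$ has average $1/(1-r)$. Hence
\[
\sum_id(Y_i)=\sum_id(Y_i)m(Y_i)=0.
\]
Since $d(0)=0$ and $d'$ has at most one zero, $d$ has at most one positive zero. So the $d(Y_i)$ are not all zero, and they must take both signs. Thus $d$ has exactly one positive zero $y_*$ and changes sign there. The numbers $d(Y_i)(m(Y_i)-m(y_*))$ are then all nonnegative or all nonpositive, and not all zero. But their sum is zero, a contradiction.
\end{proof}

\begin{theo}\label{thm}
Assume \textup{(A.1)--(A.3)}, \textup{(A.8)} and \textup{(A.9)}. Let $r<0$, $k\to\infty$ and $k/n\to0$. With probability tending to one, \eqref{LME} has exactly one solution $(\hat\gamma_{LME},\hat\sigma_{LME})$, and
\[
\sqrt k\begin{pmatrix}\hat\gamma_{LME}-\gamma\\ \hat\sigma_{LME}/\sigma(n/k)-1\end{pmatrix}\overset{D}{\to}N(\mathbf 0,L\Sigma L^T),
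\]
with $L$ and $\Sigma$ as in \eqref{matrices}.
\end{theo}

\begin{proof}
Write $\varsigma=y\gamma|X|_{n,n-k}$, $\vartheta=(x,y)^T$ and $\vartheta_0=(\gamma,1)^T$. For $x,y>0$ the system \eqref{LME} becomes $\Psi_n(\vartheta):=k^{-1}\sum_i\psi(\vartheta,\xi_i)=0$, where
\[
\psi(\vartheta,s)=\begin{pmatrix}\ell-x\\ e^{r\ell/x}-(1-r)^{-1}\end{pmatrix},\qquad
\ell=\log\Big(1+\frac{x}{\gamma y}(e^{\gamma s}-1)\Big)\ge0.
\]
We have $x\,\partial_x\ell=-y\,\partial_y\ell=1-e^{-\ell}$. Also, $(1+\ell)^2e^{r\ell/x}$ is bounded for $x$ near $\gamma$, because $r<0$. So all first and second derivatives of $\psi$ in $\vartheta$ are bounded near $\vartheta_0$, uniformly in $s\ge0$. At $\vartheta_0$ we have $\ell=\gamma s$. With $v=1-e^{-\gamma\xi}$, Lemma \ref{threshold}(b) gives for the Jacobian
\[
-\Psi_n'(\vartheta_0)\overset{P}{\to}
\E\begin{pmatrix}1-v/\gamma&v\\ re^{r\xi}(\gamma\xi-v)/\gamma^2&re^{r\xi}v/\gamma\end{pmatrix}
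=\begin{pmatrix}\dfrac\gamma{1+\gamma}&\dfrac\gamma{1+\gamma}\\[3mm]\dfrac r{(1-r)^2q}&\dfrac r{(1-r)q}\end{pmatrix}=L^{-1}.
\]
Lemma \ref{threshold}(c), with $\lambda=0$ and $\lambda=r$, gives
\begin{equation}\label{score}
\sqrt k\,\Psi_n(\vartheta_0)=\begin{pmatrix}\gamma\int_0^\infty W_n(s)\,ds-\gamma W_n(0)\\[1mm] r\int_0^\infty W_n(s)e^{rs}ds-\frac r{1-r}W_n(0)\end{pmatrix}+o_P(1)=O_P(1).
\end{equation}

Consider the map $\vartheta\mapsto\vartheta+L\Psi_n(\vartheta)$ on the closed disc of radius $k^{-1/4}$ about $\vartheta_0$. Its Lipschitz constant is $o_P(1)$, and it moves the centre by $O_P(k^{-1/2})$. With probability tending to one it is therefore a contraction of the disc into itself. Its fixed point $\hat\vartheta=(\hat x,\hat y)^T$ is a zero of $\Psi_n$ and satisfies $|\hat\vartheta-\vartheta_0-L\Psi_n(\vartheta_0)|\le o_P(1)|\hat\vartheta-\vartheta_0|$. Hence
\[
\sqrt k(\hat\vartheta-\vartheta_0)=L\sqrt k\,\Psi_n(\vartheta_0)+o_P(1).
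\]
By Lemma \ref{threshold}(b), the hypothesis of Lemma \ref{unique} holds with probability tending to one, and then \eqref{LME} has no other solution.

Thus $\hat\gamma_{LME}=\hat x$ and, by Lemma \ref{bias}, $\hat\sigma_{LME}/\sigma(n/k)=\hat ye^{\gamma\tau}(1+o(k^{-1/2}))$. Lemma \ref{threshold}(a) and \eqref{score} now yield
\begin{align*}
\sqrt k\begin{pmatrix}\hat\gamma_{LME}-\gamma\\ \hat\sigma_{LME}/\sigma(n/k)-1\end{pmatrix}
&=L\Big[\sqrt k\,\Psi_n(\vartheta_0)+L^{-1}\begin{pmatrix}0\\ \gamma\end{pmatrix}W_n(0)\Big]+o_P(1)\\
&=L\begin{pmatrix}\gamma\int_0^\infty W_n(s)\,ds-\frac{\gamma}{1+\gamma}W_n(0)\\[1mm] r\int_0^\infty W_n(s)e^{rs}ds-\frac rqW_n(0)\end{pmatrix}+o_P(1).
\end{align*}
The last vector is $(\langle W_n,f_1\rangle,-\langle W_n,f_2\rangle)^T$. Linear combinations of $f_1$ and $f_2$ are admissible, so this vector converges to $N(\mathbf 0,\Sigma)$ by Lemma \ref{clt}(c), Result \ref{cov} and the Cram\'er--Wold device.
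\end{proof}

\section{Verifying the remaining conditions}

Every hypothesis of Theorem \ref{thm} is also a hypothesis of the main theorem of \cite{MH2}, which is therefore proved in full. The additional summability condition (A.4) of that paper says that $\varphi_3<\infty$, and by \eqref{summable} it follows from (A.3). The auxiliary thresholds (A.5), strong mixing (A.6), the block lengths (A.7), the truncation sequence $w_n$ and the absence of ties have not been used.

For a given process (A.1)--(A.3), only (A.8) and (A.9) are left to check, and both concern the marginal law. For Pareto innovations and nonnegative coefficients this is done, under some further restrictions, in \cite[Section 3]{MH2}. In the following example the coefficients may have either sign.

\begin{ex}
Let the $Z_t$ be standard Cauchy, so that $\gamma=1$, and assume (A.3). Then $X_0$ is Cauchy with scale $\|c\|$, and
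\[
\bar F(y)=\frac2\pi\arctan\frac{\|c\|}y,\qquad b(t)=\|c\|\cot\frac\pi{2t}.
\]
Differentiation gives (A.8). Take $\sigma(t)=tb'(t)$. The expansions $\arctan z=z-z^3/3+O(z^5)$ and $\cot z=1/z-z/3+O(z^3)$ give the two limits in (A.9), with
\[
\rho=\rho'=-2,\qquad A(t)=-\frac{\pi^2}{6t^2},\qquad A^*(t)=\frac{2\|c\|^2}{3t^2}.
\]
Both rate conditions reduce to $k^{5/2}/n^2\to0$. Hence \eqref{main} holds whenever $k\to\infty$ and $k=o(n^{4/5})$.
\end{ex}

\end{document}
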